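# Which topographic maps can be made exactly equiprobable by minimizing an energy function?

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines when the minima of an energy function can make the quantization regions of a map exactly equiprobable, for all input densities in an open set. An energy is the average of a loss over single inputs. We assume that it is smooth, and that it is real-analytic or has minima of finite order. It may have any finite number of auxiliary variables, and the loss may be discontinuous. We show that every such energy contains a conscience mechanism: one bias per region, which moves the border of that region only. When this mechanism has no unstable equilibria, its energy is the dual of an optimal transport problem. As a consequence, no such energy exists for a non-degenerate rectangular lattice with at least seven neurons per side, in any dimension $d\ge2$. We also classify the 3-connected planar lattices with straight links, a fixed convex border and no collinear links at an interior neuron. An energy exists, for some open set of inputs, if and only if every cycle other than the border passes through an interior neuron with three links.

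## 1 Introduction

Two aims recur in the theory of topographic map formation. One is that the map should transmit as much information as possible (Linsker, 1989), which for a noiseless quantizer means equiprobable outputs. The other is that learning should descend an energy function. Kohonen's rule has no energy function for continuous inputs (Erwin *et al.*, 1992). It acquires one when the winner is redefined (Heskes, 1999), but the resulting maps are not equiprobable in general.

Van Hulle (1997) proposed the Maximum Entropy learning Rule (MER) to meet both aims. Its quantization regions are the quadrilaterals spanned by the weights of a rectangular lattice. Equiprobability was claimed exactly in one dimension, and for large lattices in higher dimensions. However, the gradient property was derived with the regions held fixed, and it fails once their motion is counted. Already in one dimension, the cross derivatives of the averaged rule are proportional to $p(w_{i+1})$ and $p(w_i)$, with $p$ the input density. There the defect is harmless, since another energy has the required quantiles as its minimum. Is there such an energy in higher dimensions, possibly with additional variables?

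We answer this question by describing all sufficiently regular energies with equiprobable minima. One example is known. If each neuron has a bias which falls when it wins, as in the conscience mechanism of DeSieno (1988), the biases descend the dual of an optimal transport problem (Aurenhammer *et al.*, 1998; Peyré, 2025). We prove a converse, and use it to decide which lattices admit an energy.

The closest earlier work is in the statistical theory of loss functions. Thomson (1979) characterized the losses minimized by a quantile on the line. Fissler and Ziegel (2016) treated several quantiles, by combining a principle of Osband (1985) with the symmetry of second derivatives. Fissler and Hoga (2024) showed that a quantile and a conditional quantile cannot be the joint minimizer of a loss in those two variables. Such arguments leave room for auxiliary variables, which often remove an obstruction: the variance minimizes no expected loss, but the pair of mean and variance does (see Frongillo and Kash, 2021). We borrow Osband's principle. The new step is that any asymmetry in the motion of a border generates infinitely many independent directions in state space, so that no finite number of variables can absorb it.

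## 2 Maximum Entropy Energy Functions

Let the input space $V\subset\mathbb R^d$ be compact and convex, with non-empty interior. Let $C=C^\infty(V)$, with the topology of uniform convergence of all derivatives. An *input* is a positive density $p\in C$.

The state $w$ of the network ranges over a finite-dimensional smooth manifold $\Omega$, and comprises the weights and any auxiliary variables. Each state partitions $V$, up to null sets, into regions $H_1(w),\dots,H_Q(w)$ with non-empty interiors.

An interior point $v$ of $V$ on the border of $H_j$ and $H_k$ is a *face point* if, near $(w,v)$, these regions are $\{h>0\}$ and $\{h<0\}$ for a smooth function $h(w,v)$ with $\nabla_vh\ne0$. Let $F_{jk}$ be the set of these points. A change of state in the direction $X$ moves $F_{jk}$ into $H_k$ with normal velocity $Xh/|\nabla_vh|$. We assume that the regions *move smoothly*: for $\varphi\in C$, the integral $\int_{H_j}\varphi$ is smooth in $w$, and its derivative is the flux of $\varphi$ through the face points. This holds for non-degenerate polygonal and multilinear cells whose vertices depend smoothly on $w$.

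The goal of learning is given by a linear subspace $U\neq\{0\}$ of $\mathbb R^Q$. For $a\in U$, let $f_a(w,v)=a_j$ when $v\in H_j(w)$. A state *balances* $p$ if

$$\int f_a(w,v)\,p(v)\,dv=\sum_ja_jP(H_j)=0,\qquad\forall a\in U.\tag{1}$$

Equiprobable regions correspond to $U=\{a:\sum_ja_j=0\}$. Other choices of $U$ give unequal target probabilities, or equiprobable neurons in the sense of MER. We assume that, whenever $F_{jk}$ is non-empty, some $a\in U$ has $a_j\ne a_k$.

An *energy* is a function $E_\varphi(w)$ which is smooth in $w$, and linear and continuous in $\varphi\in C$. The case of interest is

$$E_p(w)=\int\ell(w,v)\,p(v)\,dv .$$

The loss $\ell$ need not be local or continuous. We say that $E$ *balances* a non-empty open set $\mathcal P$ of inputs if, for each $p\in\mathcal P$, the function $E_p$ has a local minimum $w$ which balances $p$ and satisfies one of two conditions:

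- **(a)** The minimum has finite order: $E_p(w')-E_p(w)\ge c|w'-w|^m$ near $w$, for some $c,m>0$.
- **(b)** The manifold $\Omega$ and the functions $E_\varphi$, for polynomial $\varphi$, are real-analytic, and all states near $w$ with the same value of $E_p$ also balance $p$.

Condition (b) allows for a continuum of minima. Some condition is needed, since every state minimizes a constant energy.

Finally, a *conscience family* is a smoothly moving partition, indexed by biases $\theta$ in a ball around $0$ in $U$, with the following property. A change of $\theta$ in the direction $a$ moves $F_{jk}$ into $H_k$ with normal velocity

$$\kappa\,(a_j-a_k),\tag{2}$$

where $\kappa$ may depend on $\theta$ and on the face point, but not on $a$. The family is *stable at* $p$ if, at $\theta=0$, it balances $p$ and the form

$$B_p(a)=\sum_{j<k}(a_j-a_k)^2\int_{F_{jk}}\kappa\,p\,dS\tag{3}$$

is positive definite on $U$.

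**Theorem 1:** *(i) Suppose that $E$ balances $\mathcal P$. Then there are an input $p_0\in\mathcal P$, a local minimum $w_0$ of $E_{p_0}$, and an embedding $\theta\mapsto w(\theta)$ with $w(0)=w_0$, whose partitions form a conscience family stable at $p_0$. Along this family,*

$$\partial_aE_\varphi=\sum_ja_j\int_{H_j}\varphi,\qquad\forall a\in U,\ \varphi\in C.\tag{4}$$

*(ii) Conversely, every conscience family stable at $p_0$ has an energy in the variables $\theta$ alone which satisfies eq. (4) and balances a neighborhood of $p_0$.*

Part (i) applies to each open subset of $\mathcal P$, so the inputs $p_0$ are dense in $\mathcal P$. The two parts together show that auxiliary variables never help with existence: if a class of partitions admits an energy at all, it admits one with $\dim U$ variables. For equiprobable regions, stochastic gradient descent on eq. (4) reads

$$\Delta\theta_j=\eta\left(\frac1Q-\mathbb 1_{H_j}(v)\right),$$

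which is the conscience mechanism without forgetting.

**Corollary 1:** *Suppose in addition that, for every input, each critical point of $\theta\mapsto E_p(w(\theta))$ is a local minimum. Then there are bounded measurable costs $c_1,\dots,c_Q$ on $V$ such that*

$$E_p(w(\theta))-E_p(w_0)=\int\max_j\big(\theta_j-c_j(v)\big)\,p(v)\,dv,\tag{5}$$

*and $j$ attains the maximum almost everywhere on $H_j$. Each partition of the family therefore minimizes the transport cost $\sum_j\int_{H_j}c_jp$ among all partitions with the same probabilities.*

The proofs are given in Appendix 1.

## 3 Topographic Maps

Under eq. (2), a bias moves only the border of its own region. In a lattice, the vertices of a region also belong to the borders between other regions, and these can hold them in place.

Consider first the lattices of MER. Each quadrilateral is the image of a unit cube under multilinear interpolation of its $2^d$ vertices. A block of quadrilaterals is *non-degenerate* if the interpolation is injective on the block, has a non-zero Jacobian on each closed cube, and has its image in the interior of $V$. An interior neuron $i$ has activation probability $2^{-d}P(S_i)$, with $S_i$ the union of the quadrilaterals at $i$.

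**Theorem 2:** *Let $d\ge2$, and let each state determine, smoothly, a non-degenerate rectangular block of $7^d$ neurons. Require each of its $5^d$ interior neurons to have a prescribed activation probability. Then no energy balances any open set of inputs. In particular, for a lattice containing such a block, none does so for equiprobable neurons or for equiprobable quadrilaterals.*

In the plane we can say exactly which lattices escape this obstruction. Let $V$ be a convex polygon, and let $G$ be a 3-connected plane graph whose outer cycle has one vertex for each corner of $V$. A *placement* of $G$ is a straight-line drawing without crossings, with outer cycle $\partial V$, in which no two links at an interior vertex are collinear. The regions are the inner cells of the drawing.

**Theorem 3:** *Require the regions to be equiprobable. The following are equivalent:*

1. *Some energy, whose states smoothly determine placements of $G$, balances some open set of inputs.*
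2. *Every cycle of $G$ other than the outer one contains an interior vertex of degree three.*

Hence hexagonal lattices admit an energy, and triangular and square ones do not. Both theorems are proved in Appendix 2.

Theorem 3 concerns some open set of inputs. The energy (5) with fixed costs can equalize the regions for every input, but it then loses the lattice. To make this precise, let $H_j(\theta)$ be the closed set where $\theta_j-c_j$ is maximal.

- Three regions form a *junction* if the interior of $V$ contains a two-dimensional closed disc whose boundary consists of three consecutive closed arcs, one in each region, and has no point in all three regions.
- Two regions are *neighbors* if there is a ball which meets no other region, and in which each of the two is somewhere the only maximizer.

**Theorem 4:** *Let $c_1,\dots,c_Q$ be Lipschitz functions on $V$ whose gradients are pairwise distinct almost everywhere. Suppose that three regions form a junction for some $\theta$. Then, over the equiprobable minima of the energy (5) for all inputs, some region has more than $Q/3$ different neighbors.*

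Here $\theta$ ranges over all vectors with zero sum. Thus a fixed cost of this kind cannot preserve a large two-dimensional lattice of bounded degree for every input. The proof is in Appendix 3.

## 4 Examples

Firstly, on the line, let the thresholds be $w_i=w_i^0+\theta_i-\theta_{i+1}$. This is a conscience family with $\kappa=1$. Up to a term independent of the state, its loss is $\sum_i[(w_i-v)_+-iw_i/Q]$, which is minimized by the quantiles. This shows why Theorem 2 needs $d\ge2$.

Secondly, the costs $c_j(v)=-g_j\cdot v$ give power diagrams, with $\kappa=1/|g_j-g_k|$. The regular hexagonal lattice is one of these.

Thirdly, allow each interior link of a planar rectangular lattice to bend at its midpoint. Keep the neurons fixed, and displace the midpoint between $H_j$ and $H_k$ by $\theta_j-\theta_k$ along the normal. This is a conscience family with $\kappa>0$. The obstruction in Theorem 2 therefore comes from the regions being spanned by the weights.

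Fourthly, consider the smallest tree-structured quantizer,

$$H_1=\{v_1<s\},\qquad H_2=\{v_1>s,\ v_2<t\},\qquad H_3=\{v_1>s,\ v_2>t\},$$

on a square, with prescribed positive probabilities. By eq. (2), $\partial_as$ is a multiple of both $a_1-a_2$ and $a_1-a_3$. These forms are independent on $U$, so $\kappa=0$ on the border of $H_1$, and the form (3) is not definite. Hence no energy balances an open set of inputs. Under condition (a) or (b), this extends the impossibility result of Fissler and Hoga (2024) to any finite number of auxiliary variables.

Finally, our results concern exact equiprobability and averages over single inputs. They do not exclude approximate equiprobability for large lattices, or rules without an energy. Nor do they exclude functions such as $\sum_jP(H_j)^2$, which is an average over pairs of inputs.

## Appendix 1: Structure of the energy

The space $C$ is a separable Fréchet space in which the polynomials are dense. By the Banach–Steinhaus theorem, every $w$-derivative of $E_\varphi(w)$ is jointly continuous in $(w,\varphi)$. Multiplying $p$ by a positive constant changes neither critical points nor balance, so we may perturb inputs without normalizing them.

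Call a submanifold $M\subset\Omega$ *reduced* if there are polynomials $\varphi_1,\dots,\varphi_r$ such that the functions $x_i=E_{\varphi_i}$ form a chart on $M$. A point is reduced, with $r=0$.

**Proposition 1:** *If $E$ balances $\mathcal P$, there are a reduced $M$, an input $p_0\in\mathcal P$ and a local minimum $w_0\in M$ of $E_{p_0}$ with two properties. The Hessian of $E_{p_0}|_M$ at $w_0$ is positive definite. For $p$ near $p_0$, every critical point of $E_p|_M$ near $w_0$ balances $p$.*

*Proof:* We first construct a countable family of reduced submanifolds such that:

- every state lies on one of them, or lies on a regular curve along which all $E_\varphi$ are constant to infinite order at that state;
- in the analytic case, every state has arbitrarily close states on them with the same values of all $E_\varphi$.

We use induction on $\dim\Omega$, as in the proof of Sard's theorem (Milnor, 1965). Dimension zero is trivial. Let $r(w)$ be the dimension of the span of the differentials $dE_\varphi(w)$, for polynomial $\varphi$. Cover the set $\{r(w)=r\}$ by countably many coordinate boxes $(x,z)$, with $x_i=E_{\varphi_i}$ for $i\le r$. If $r=\dim\Omega$, the box is reduced.

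Otherwise, let $w$ be a state of rank $r$ in the box. Then $\partial_zE_\varphi(w)=0$ for every $\varphi$. Consider the countable family of functions $\partial^\alpha\partial_{z_k}E_\varphi$, with $\varphi$ a monomial and $\alpha$ any multi-index.

If they do not all vanish at $w$, take a non-vanishing one of least order. Removing one derivative gives a member $g$ with $g(w)=0$ and $dg(w)\ne0$. So $w$ lies on one of the countably many hypersurfaces $\{g=0,\ dg\neq0\}$, to which the induction hypothesis applies.

If they all vanish, a $z$-line through $w$ is the required curve. In the analytic case all $E_\varphi$ are then independent of $z$ on the box, and we add the slices with rational $z$, which are reduced. This completes the construction.

A minimum of type (a) admits no such curve. A minimum of type (b) can be replaced by a nearby state with the same energy, which is again a balancing local minimum. Hence each $p\in\mathcal P$ has a balancing local minimum $w_p$ on one of our submanifolds.

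Cover each submanifold $M$ by countably many compact sets $K$. Let $D_K$ be the set of inputs for which $E_p|_M$ has a degenerate critical point in $K$. It is closed. It is also nowhere dense, because adding $\sum_it_i\varphi_i$ to $p$ adds $t\cdot x$ to the energy, and almost every $-t$ is a regular value of $\nabla_xE_p$. By Baire's theorem, there is a $K$ for which $\{p\in\mathcal P\setminus D_K:w_p\in K\}$ is not meager.

Near an input outside $D_K$, the critical points in $K$ lie on finitely many continuous branches, by the implicit function theorem. Countably many such neighborhoods cover the complement of $D_K$. So one branch agrees with $w_p$ on a non-meager set, and hence on a dense subset of some open subset of $\mathcal P$. By continuity, this branch balances every input of that open set. Choose $p_0$ in the dense subset and put $w_0=w_{p_0}$. This is a non-degenerate minimum on $M$, and for $p$ near $p_0$ the branch gives the only critical point near it. QED.

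The next step is a form of Osband's principle.

**Proposition 2:** *On $M$, near $w_0$, there are smooth vector fields $X_a$, linear in $a\in U$, such that $X_aE_\varphi=\int f_a\varphi$ for all $\varphi\in C$.*

*Proof:* Fix $w\in M$ near $w_0$. For $\varphi\in C$, define

$$\tilde\varphi=\varphi-\sum_i\frac{\partial E_\varphi}{\partial x_i}(w)\,\varphi_i .$$

Then $w$ is a critical point of $E_{\tilde\varphi}|_M$. Since $w_0$ is critical for $p_0$, the function $\tilde p_0$ is close to $p_0$. By Proposition 1, the state $w$ balances $\tilde p_0+s\tilde\varphi$ for all small $s$. Hence $\int f_a(w,\cdot)\tilde\varphi=0$. This is the required identity, with

$$X_a=\sum_i\Big(\int f_a\varphi_i\Big)\frac{\partial}{\partial x_i}.$$

The coefficients are smooth because the regions move smoothly. QED.

**Proposition 3:** *For states of $M$ near $w_0$, at every point of $F_{jk}$ and for all $a,b\in U$,*

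$$(b_j-b_k)\,X_ah=(a_j-a_k)\,X_bh.\tag{6}$$

*Proof:* For a vector field $Y$ on $M$, let $\langle Y\rangle$ be the state-dependent distribution $\varphi\mapsto YE_\varphi$. At a given state, all these distributions lie in a space of dimension at most $r$. Furthermore,

$$\langle[X,Y]\rangle=X\langle Y\rangle-Y\langle X\rangle .$$

Work near the given state and face point, with test functions supported near that point. There $\langle X_a\rangle=a_k+(a_j-a_k)\mathbb 1_{h>0}$. Since $\nabla_vh\ne0$, the distributions $\delta^{(n)}(h)$ are well defined and obey the chain rule. For every $Y$,

$$Y\langle X_a\rangle=(a_j-a_k)(Yh)\,\delta(h).\tag{7}$$

Let $\beta$ be the left side of eq. (6) minus the right side, and let $Y_0=[X_a,X_b]$. Then $\langle Y_0\rangle=\beta\,\delta(h)$.

Suppose that $\beta\ne0$ at the given state and point. After exchanging $a$ and $b$ if necessary, also $X_ah\ne0$ there. Define $Y_{n+1}=[X_a,Y_n]$. By eq. (7) and induction,

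$$\langle Y_n\rangle=\beta\,(X_ah)^n\,\delta^{(n)}(h)+\sum_{t<n}\beta_{nt}\,\delta^{(t)}(h),$$

with smooth coefficients $\beta_{nt}$. Multiplication by $h^n$ annihilates $\delta^{(t)}(h)$ for $t<n$, and turns $\delta^{(n)}(h)$ into $(-1)^nn!\,\delta(h)$. It therefore annihilates $\langle Y_0\rangle,\dots,\langle Y_{n-1}\rangle$ but not $\langle Y_n\rangle$. So these distributions are linearly independent for all $n$, which contradicts the bound $r$ on the dimension. QED.

*Proof of Theorem 1:* (i) By Proposition 2 and the flux formula,

$$[X_a,X_b]E_\varphi=X_a\!\int f_b\varphi-X_b\!\int f_a\varphi=\sum_{j<k}\int_{F_{jk}}\frac{\beta\,\varphi}{|\nabla_vh|}\,dS=0 .$$

Taking $\varphi=\varphi_i$ shows that the fields commute. If $X_a$ vanishes at a state, then $f_a=0$ almost everywhere, so $a=0$. Hence the joint flow $w(\theta)=\exp(X_\theta)w_0$ embeds a small ball of $U$, with $\partial_a=X_a$. This gives eq. (4).

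Choosing $b$ with $b_j\ne b_k$ in eq. (6) gives eq. (2), with

$$\kappa=\frac{X_bh}{(b_j-b_k)\,|\nabla_vh|}.$$

Differentiating eq. (4) gives $\partial_a^2E_p=B_p(a)$. This is positive for $a\neq0$ at $(w_0,p_0)$, by Proposition 1.

(ii) In a conscience family,

$$\partial_b\int f_a\varphi=\sum_{j<k}(a_j-a_k)(b_j-b_k)\int_{F_{jk}}\kappa\,\varphi\,dS$$

is symmetric in $a$ and $b$. So the right side of eq. (4) is a closed one-form on the ball. Its primitive is the energy with the bounded loss

$$\ell(\theta,v)=\int_0^1\sum_j\theta_j\,\mathbb 1_{H_j(t\theta)}(v)\,dt.\tag{8}$$

Its critical points are the balancing states. At $p_0$ it has a non-degenerate minimum, which persists for nearby inputs. QED.

We need a way to give some faces a large weight in eq. (3).

**Proposition 4:** *Fix a partition in a conscience family, positive probabilities $\pi_j$ with sum one, and finitely many face points at which $\kappa\ne0$. There are inputs with $P(H_j)=\pi_j$ for which $B_p$ is a fixed form plus one term $T(a_j-a_k)^2$ for each chosen point of $F_{jk}$. Each $T$ has the sign of $\kappa$ at its point, and all can be made arbitrarily large in absolute value.*

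*Proof:* Start with a small positive constant. Near each chosen point, $\kappa$ is continuous. Add there a smooth non-negative ridge along the face, tall enough to give a large surface integral and thin enough to have small mass. Then bring each region to probability $\pi_j$ with a non-negative bump in its interior. The bumps do not affect eq. (3). QED.

*Proof of Corollary 1:* Suppose that $\kappa<0$ at a face point of some state $w(\theta)$. Apply Proposition 4, with $\pi_j$ the probabilities at $(w_0,p_0)$. This gives an input for which $\theta$ is critical and the Hessian has a negative direction, contrary to the assumption. So $\kappa\ge0$, and $E_\varphi$ is convex in $\theta$ for every $\varphi\ge0$.

By eq. (4), the left side of eq. (5) has the loss (8). Testing convexity against all $\varphi\ge0$ gives, for each pair $\theta,\theta'$ and almost every $v\in H_j(\theta)$,

$$\ell(\theta',v)\ge\ell(\theta,v)+\theta'_j-\theta_j.\tag{9}$$

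Using this in both directions gives $|\ell(\theta',v)-\ell(\theta,v)|\le\|\theta'-\theta\|_\infty$ almost everywhere. Define

$$c_j(v)=\sup_{\theta'}\big(\theta'_j-\ell(\theta',v)\big),$$

with $\theta'$ in a countable dense subset of the ball. For a fixed $\theta$, density gives $\ell(\theta,v)\ge\theta_k-c_k(v)$ almost everywhere, for all $k$. On $H_j(\theta)$, eq. (9) gives equality for $k=j$. This proves eq. (5). Integrating the inequality over any other partition with the same probabilities shows that its transport cost is no smaller. QED.

## Appendix 2: Lattices

*Proof of Theorem 2:* Index the neurons by $\{0,\dots,6\}^d$. Take as regions the $6^d$ quadrilaterals and the rest of $V$. The space $U$ is spanned by the vectors $a^i$, $i\in\{1,\dots,5\}^d$, for which $f_{a^i}$ is the indicator of $S_i$ minus its prescribed probability. Any two regions with a common face are separated by some $S_i$.

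Suppose that an energy exists, and consider the conscience family of Theorem 1. Let $x\in\{2,3,4\}^d$ be a neuron. Choose a quadrilateral $H$ at $x$, and let $i$ be its vertex opposite to $x$. Among the quadrilaterals at $x$, only $H$ belongs to $S_i$.

Let $H'$ be the quadrilateral diagonally opposite to $H$ at $x$. Since $d\ge2$, none of the $d$ faces of $H'$ at $x$ is a face of $H$. By eq. (2), these faces have zero normal velocity in the direction $a^i$. By continuity this also holds at their common vertex $x$. Their normals there are linearly independent, so $x$ has zero velocity in the direction $a^i$.

Now take any $b\in U$, and a face of $H$ at $x$. The function $f_{a^i}$ jumps across this face. By eq. (2), the normal velocity of the face in the direction $b$ is a constant multiple of that in the direction $a^i$. It therefore vanishes at $x$. This holds for all $d$ faces of $H$ at $x$, so $x$ has zero velocity in every direction $b$.

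Hence the set $S_o$ of the central neuron $o=(3,\dots,3)$ does not move with $\theta$. By eq. (4), $\partial_{a^o}^2E_{p_0}=0$. Since $a^o\ne0$, this contradicts stability. QED.

*Proof of Theorem 3, necessity:* Consider the conscience family of Theorem 1. The vectors $e_j-\frac1Q(1,\dots,1)$ span $U$, and the $j$-th of them gives a normal velocity only to the links of $H_j$. An interior vertex of degree at least four has two links which do not border $H_j$. They are not collinear, so the vertex does not move. The outer vertices are fixed.

If condition 2 fails, some cycle other than the outer one is therefore stationary. It encloses a non-empty proper subset of the regions, whose total probability does not depend on $\theta$. Let $a$ be the indicator vector of this subset minus its mean. Then $a\ne0$ and $\partial_a^2E_{p_0}=0$, which contradicts stability. QED.

*Proof of Theorem 3, sufficiency:* We construct a stable conscience family. Its moving parts are small weighted straight skeletons (Eppstein and Erickson, 1999).

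*Choice of the moving vertices.* Let $I$ be a set of interior vertices of degree three which meets every cycle except the outer one, and which is minimal with this property. If $x\in I$ had two neighbors in $I$, every cycle through $x$ would contain one of them, and $x$ could be dropped. So each component of the graph induced on $I$ is a single vertex or a linked pair.

The regions are connected to each other across links incident to $I$. Otherwise, the boundary of one class of regions would be a non-empty even subgraph which avoids $I$ and differs from the outer cycle. It would contain a cycle, other than the outer one, which avoids $I$.

*Enclosing polygons.* In a 3-connected plane graph, every cell is bounded by an induced cycle, and two cells share at most a vertex or a link. In each cell, cut off each maximal run of vertices of $I$ by a chord between the two vertices flanking it. Add nothing if these two coincide or are already joined. The chords do not cross, and the resulting graph is simple and 3-connected. By Tutte (1963), a 3-connected plane graph has a straight-line drawing without crossings with any prescribed convex outer polygon. Take such a drawing in $V$, and perturb the interior vertices into general position.

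Each component of $I$ now lies alone inside a polygon whose corners are its neighbors:

- A single vertex $x$ lies inside a triangle.
- A pair $x,y$ lies inside a polygon $P_1P_2P_3P_4$, with $x$ linked to $P_1,P_2$ and $y$ linked to $P_3,P_4$. By 3-connectivity the corners are distinct, except that $x$ and $y$ may bound a triangular region with a common neighbor. In that case we label the corners so that $P_4=P_1$.

A simple quadrilateral has at most one reflex corner, so we may assume that $P_3$ and $P_4$ are convex.

Number the side $P_sP_{s+1}$, and the region along its inner edge, by $s$. Let $A_s$ be an affine function which vanishes on that side and is positive just inside it. If $P_4=P_1$, let $A_4$ vanish at this corner and be positive on the rest of the triangle. The set where all $A_s$ are positive is a non-empty open subset of the polygon, and each of its points sees every corner.

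*Redrawing the components.* Place a single vertex $x$ in this set, and scale the three $A_s$ to agree at $x$.

For a pair, place $y$ in this set, and scale $A_2,A_3,A_4$ to agree at $y$. The function $A_2-A_4$ is negative at $P_3$ and positive at $P_4$. So the line $\{A_2=A_4\}$ through $y$ crosses side 3. Place $x$ close to $y$ on this line, on the ray pointing away from side 3, and scale $A_1$ so that $A_1(x)=A_2(x)$.

This ray divides the angle at $y$ outside the triangle $yP_3P_4$ into two convex angles. Hence the segments $xP_1$ and $xP_2$ avoid that triangle, except at $P_1$ when $P_1=P_4$. They lie inside the polygon, so the drawing has no crossings. The line $\{A_2=A_4\}$ contains no corner, so no two links at $x$ or at $y$ are collinear. Generic choices give the same at all other interior vertices. After erasing the chords, we have a placement of $G$.

*The family.* Keep all vertices outside $I$ fixed. For small $\theta$, place each vertex of $I$ at the point where the functions $e^{-\theta_s}A_s$ of its three regions agree. This is a transversal intersection of two lines, so it depends smoothly on $\theta$.

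A moving link between regions $s$ and $t$ lies on the line

$$h=e^{-\theta_t}A_t-e^{-\theta_s}A_s=0,$$

because both of its ends do. On this link, $\partial_ah=(a_s-a_t)e^{-\theta_s}A_s$. So eq. (2) holds, with $\kappa=0$ on the links which avoid $I$.

Consider a link that ends at a convex corner of its polygon, and let $s$ be a side of positive length next to it at that corner. Along that side, near the corner, $A_s=0<A_t$. So region $s$ lies on the side $h>0$ of the link, and $\kappa>0$ in the interior of the link. At most one corner is reflex, so these links connect all regions around the component. It follows that the links with $\kappa>0$ connect all regions of $G$.

Choose a point on each of these links and apply Proposition 4 with $\pi_j=1/Q$. For large weights $T$, the form $B_p$ is positive definite on $U$. Theorem 1(ii) now supplies the energy. QED.

## Appendix 3: Changes of neighborhood

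*Proof of Theorem 4:* Let regions 1, 2 and 3 form a junction. Consider the Lipschitz map

$$u=(\theta_1-c_1,\ \theta_2-c_2,\ \theta_3-c_3),$$

with values in the plane $\mathbb R^3/\mathbb R(1,1,1)$. On the boundary of the disc, $u$ avoids the origin. On the $j$-th arc it lies in the convex sector where the $j$-th coordinate is largest. So it winds once around the origin, and the image of the disc contains a neighborhood of the origin.

The same holds for all small translates of the disc. By the area formula and Fubini's theorem, the derivative of $u$ has rank two on a set of positive measure. Hence there is an interior point $v_0$ at which all $c_i$ are differentiable, and at which the vectors $g_i=-\nabla c_i(v_0)$ are distinct and not collinear.

Han (2017) proved that any $Q$ non-collinear points in the plane include one which lies on at least $\lceil Q/3\rceil+1$ of the lines that they determine. Apply this to a generic planar projection of the $g_i$, and let $g_j$ be the point obtained. On each line through $g_j$, take a nearest other point $g_k$. This gives more than $Q/3$ indices $k$ for which the segment $g_jg_k$ contains no other $g_i$.

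Fix such a $k$. Let $t$ be the orthogonal coordinate along the line $g_jg_k$, scaled so that $t(g_j)=0$ and $t(g_k)=1$, and let $\rho$ be the distance to that line. For large $\Lambda$, the strictly convex quadratic

$$\psi=t(t-1)+\Lambda\rho^2$$

vanishes at $g_j$ and $g_k$ and is positive at all other $g_i$.

Consider the affine functions $\xi\mapsto g_i\cdot\xi-\psi(g_i)$. By strict convexity, the $i$-th one is the only maximizer at $\xi=\nabla\psi(g_i)$. On a small closed ball around $\xi=0$, only the $j$-th and the $k$-th attain the maximum, and each is somewhere the only maximizer.

Now set $\theta_i=c_i(v_0)-\varepsilon\psi(g_i)$. Uniformly for bounded $\xi$,

$$\theta_i-c_i(v_0+\varepsilon\xi)=\varepsilon\big(g_i\cdot\xi-\psi(g_i)\big)+o(\varepsilon).$$

So, for small $\varepsilon$, every region has a non-empty interior, and $H_j$ and $H_k$ are neighbors. Subtracting the mean of $\theta$ does not change the regions.

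Ties have measure zero, since the gradient of $c_i-c_{i'}$ vanishes almost everywhere on each of its level sets. A small constant plus a suitable bump in each region gives an input for which the regions are equiprobable. For this input, $\theta$ is a critical point of the convex energy (5), and hence a minimum. Thus every one of the chosen indices $k$ is a neighbor of $j$ for some input. QED.
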